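# STABLE TESTS OF QUALITATIVE HYPOTHESES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test that a Gaussian mean lies in a convex cone is called *stable* if adding an element of the cone to the data never increases the chance of rejection. The likelihood ratio test is stable, as is every test with a closed convex acceptance region and level below 1/2. We ask how powerful a stable test can be. For every closed convex cone, we show that the optimal squared Euclidean separation is $\sqrt q+\delta$, up to logarithms of the dimension and of the inradius of the cone. Here $q$ is the number of equality constraints and $\delta$ is the statistical dimension of the inequality constraints. Unrestricted tests can be polynomially better. We obtain exact constants for all smooth cones and for the orthant. We also obtain exact adaptive rates for stable tests of positivity and of monotonicity over Hölderian balls.

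**Mathematics Subject Classification.** 62G10, 62C20, 52A23.

**Keywords and phrases:** Convex cone, cone order, minimax separation rate, test of positivity, test of monotonicity, log-concave measure.

## 1. INTRODUCTION

Suppose that one observes
$$Y=f+\varepsilon, \tag{1}$$
where $f\in\mathbb R^n$ is unknown and $\varepsilon$ is a standard Gaussian vector. The null hypothesis is that $f$ belongs to a closed convex cone $\mathcal C$, for instance
$$\mathcal C_{\ge0}=\{f:\ f_i\ge0\text{ for all }i\}\qquad\text{or}\qquad \mathcal C_\nearrow=\{f:\ f_1\le\dots\le f_n\}.$$
We write $|\cdot|$ and $d$ for the Euclidean norm and distance, and $\Pi_S$ for the projection onto $S$.

Baraud, Huet and Laurent [2] test this hypothesis with the statistics $d(\Pi_SY,\mathcal C)$, where $S$ runs through a collection of linear spaces. They control the level by two inclusions: $\mathcal C+\mathcal C\subset\mathcal C$, which is their Condition (A), and $\Pi_S\mathcal C\subset\mathcal C$, which is their Property (S). These inclusions imply that the statistics cannot increase when an element of $\mathcal C$ is added to $Y$, so that calibration at $f=0$ suffices. On a space $S$ they obtain a squared separation of order $\dim S$. They observe that this improves to $\sqrt{\dim S}$ when $\mathcal C$ is linear.

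For which cones can a test that is calibrated by this mechanism achieve such an improvement? We isolate the mechanism as follows.

**Definition.** A test $\phi:\mathbb R^n\to[0,1]$ is *stable* if $\phi(y+g)\le\phi(y)$ for all $y\in\mathbb R^n$ and $g\in\mathcal C$.

Our answer is that, unless the cone is extremely thin, the square root is gained on equality constraints only. Suppose that $\mathcal C$ contains a ball of radius $r$ centred at a unit vector, and let $\delta=E\,d^2(\varepsilon,\mathcal C)$. Then every stable test needs a squared separation of order at least
$$\frac{\delta}{\log(en)\log^3(e/r)},$$
while the likelihood ratio test achieves the order $\delta$. No polyhedral structure or symmetry is assumed. The bound is false without stability, and it is false if the dependence on $r$ is removed.

Stable tests are classical. Dümbgen [10] studied acceptance regions with $A=A+\mathcal C$, constructed one of minimal bias, and showed that a likelihood ratio type test is optimal for another criterion. Monotonicity for a cone order also appears in Cohen and Sackrowitz [8]. We know of no earlier work on separation rates within this class.

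For unrestricted tests, Juditsky and Nemirovski [13] treated positivity, monotonicity and convexity of smooth signals, up to logarithmic factors. Blanchard, Carpentier and Gutzeit [5] placed the separation for the orthant between $\sqrt n\,(\log n)^{-3/2}$ and $\sqrt n$. They described the rate for a general convex null as an ambitious goal. The lower bounds of both papers match moments of product priors, and so depend on the structure of the particular cone. Wei, Wainwright and Guntuboyina [16] obtained geometric bounds for a different problem, in which the alternative is also confined to a cone. Our general lower bound is built from the Gaussian measure conditioned on $\mathcal C$. It uses the comparison theorem of Bizeul and Klartag [4], in the sharp form given by Bizeul [3].

Section 2 describes the tests. The results are stated in Section 3 and illustrated in Section 4. The proofs are in Section 5.

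## 2. THE TESTING PROCEDURES

Fix $\alpha,\beta\in\,]0,1/2[$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $\alpha$ and $\beta$. We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$, and $x_-=\max(-x,0)$.

The size of a stable test is $E_0\phi$. For $\mathcal F\subset\mathbb R^n$, set
$$\rho(\phi,\mathcal F)=\inf\{\rho>0:\ E_f\phi\ge1-\beta\text{ for all }f\in\mathcal F\text{ with }d(f,\mathcal C)\ge\rho\}.$$
Let $\rho_{\rm st}(\mathcal C,\mathcal F)$ be the infimum of $\rho(\phi,\mathcal F)$ over all stable tests of level $\alpha$.

### 2.1. Tests covered by the lower bounds

*Convex acceptance regions.* Let $A$ be the closed convex acceptance region of a level-$\alpha$ test. If $g\notin A$, a separating hyperplane shows that $P_g(Y\in A)\le1/2$. Hence $\mathcal C\subset A$. For $y\in A$ and $g\in\mathcal C$, the points $(1-1/t)y+(1/t)(tg)$, $t\ge1$, belong to $A$ and tend to $y+g$. So the test is stable. This covers the likelihood ratio test and multiscale maximum tests of the kind used in [11].

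*The test of* [2]. This test rejects when $d^2(\Pi_{S_m}Y,\mathcal C)>c_m\,d^2(Y,\mathcal S_n)$ for some $m$, where $c_m\ge0$ and the linear space $\mathcal S_n$ contains all the $S_m$. The variable $d^2(Y,\mathcal S_n)$ is independent of the $\Pi_{S_m}Y$. It stochastically dominates a central $\chi^2$ variable, with equality in law at $f=0$. Replacing it by an independent central $\chi^2$ variable gives a randomised stable test with the same size and at least the same power. Our lower bounds therefore apply to the test of [2].

### 2.2. An adaptive test of positivity or monotonicity

Let $n=2^J$. For $1\le j\le J$, cut $\{1,\dots,n\}$ into $2^j$ consecutive blocks of length $h_j=n2^{-j}$, and let $\bar Y_{j,k}$ be the mean of $Y$ on the $k$th block. For $1\le k\le N_j$, define
$$Z_{j,k}=\sqrt{h_j}\;\bar Y_{j,k},\qquad N_j=2^j,\qquad\text{if }\mathcal C=\mathcal C_{\ge0},$$
$$Z_{j,k}=\sqrt{h_j/2}\;(\bar Y_{j,k+1}-\bar Y_{j,k}),\qquad N_j=2^j-1,\qquad\text{if }\mathcal C=\mathcal C_\nearrow.$$
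The test $\phi^*$ rejects if, for some $j$ and some $\lambda\in\{1,\sqrt{j/3}\}$,
$$\sum_{k=1}^{N_j}\exp\left(-\lambda Z_{j,k}-\lambda^2/2\right)>N_j+2j\sqrt{2^je^{\lambda^2}/\alpha}. \tag{2}$$
Adding an element of $\mathcal C$ to $Y$ cannot decrease any $Z_{j,k}$, so $\phi^*$ is stable.

## 3. PERFORMANCES OF STABLE TESTS

### 3.1. Arbitrary cones

Let $S$ be a linear space with $\Pi_S\mathcal C\subset\mathcal C$. The choice $S=\mathbb R^n$ is always allowed. Put
$$K=\mathcal C\cap S,\quad V=\operatorname{span}K,\quad D=\dim V,\quad q=\dim S-D,\quad \delta=E\,d^2(\Pi_V\varepsilon,K).$$
Thus $\delta$ is the statistical dimension of the polar of $K$ in $V$. If $K\ne V$, let $r\in\,]0,1]$ be the largest radius of a ball of $V$ that is contained in $K$ and centred at a unit vector.

**Theorem 1.** *For every closed convex cone $\mathcal C$ and every such $S$,*
$$c\left(\sqrt q+\frac{\delta}{\log(eD)\,\log^3(e/r)}\right)\le\rho_{\rm st}^2(\mathcal C,S)\le C\left(\sqrt q+\delta\right). \tag{3}$$
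*When $K=V$, the terms containing $\delta$ are read as zero. Otherwise, $\log(e/r)$ may also be replaced by the number of distinct eigenvalues of the covariance of a standard Gaussian vector of $V$ conditioned on $K$.*

**Comments.**

- The two rates discussed in [2] correspond to the extreme cases $\delta=0$ and $\delta\asymp\dim S$.
- The lower bounds of this paper also hold when the variance is unknown. The upper bounds are for known variance.
- We do not claim that the exponent 3 is optimal. Some dependence on $r$ is necessary, by Proposition 1 below.

### 3.2. Exact constants

We call $\mathcal C$ *smooth* if $n\ge2$, $\mathcal C\ne\mathbb R^n$ has nonempty interior, and each nonzero boundary point has a single outer unit normal.

**Theorem 2.** *(a) For every smooth cone, with $\delta=E\,d^2(\varepsilon,\mathcal C)$,*
$$\left|\rho_{\rm st}(\mathcal C,\mathbb R^n)-\sqrt\delta\,\right|\le C.$$
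*(b) As $n\to\infty$,*
$$\rho_{\rm st}^2(\mathcal C_{\ge0},\mathbb R^n)\sim\frac2{e^2}\,\frac n{\log n}.$$

**Comment.** For smooth cones, the likelihood ratio test is optimal among stable tests up to an additive constant. For the orthant, its squared separation is equivalent to $n/2$, as one sees by making all coordinates of $f$ but one very large. Part (b) shows that another stable test gains a factor $\log n$. It also shows that the last assertion of Theorem 1 is sharp in order, since the covariance has a single eigenvalue in this case.

### 3.3. Uniform rates of testing

Let $\mathcal H_s(L)$ be the set of vectors $(F(i/n))_{1\le i\le n}$ with $|F(x)-F(y)|\le L|x-y|^s$ on $[0,1]$.

**Theorem 3.** *Let $n=2^J$ and $L>0$. The test $\phi^*$ has level $\alpha$. For $n\ge n_0(\alpha,\beta,s,L)$, and with constants depending only on $\alpha,\beta,s$,*
$$n^{-1/2}\rho_{\rm st}(\mathcal C_{\ge0},\mathcal H_s(L))\asymp L^{1/(1+2s)}(n\log n)^{-s/(1+2s)}\qquad(0<s\le1),$$
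$$n^{-1/2}\rho_{\rm st}(\mathcal C_\nearrow,\mathcal H_s(L))\asymp L^{1/3}(n\log n)^{-1/3}\qquad(1/2<s\le1).$$
*Moreover $\rho_{\rm st}^2(\mathcal C_\nearrow,\mathbb R^n)\asymp n/\log n$. All these rates are attained by $\phi^*$, which depends on neither $s$ nor $L$.*

**Comment.** No smoothness is assumed under the null. The rate proved in [2] is $L^{1/(1+2s)}n^{-s/(1+2s)}$ for both cones. Theorem 3 gives a logarithmic improvement for positivity, and a polynomial one for monotonicity when $1/2<s<1$. The rate $(n\log n)^{-s/(1+2s)}$ also arises, by approximation methods, in the estimation of the $L_1$ norm [14].

## 4. EXAMPLES

### 4.1. Usual shape constraints

The isotonic cone of any partial order on $n$ points has $r\ge(2n^3)^{-1/2}$. To see this, centre a ball at the vector of ranks in a linear extension. The cone of convex sequences has $r\ge cn^{-5/2}$, using the vector $(i^2)_i$. For all these cones, no stable test improves on the squared separation of the likelihood ratio test by more than a factor $C\log^4(en)$.

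For positive semidefinite matrices, in a space of symmetric matrices of dimension $n$, self-duality gives $\delta=n/2$. By orthogonal invariance, the conditioned covariance has at most two eigenvalues. Hence $cn/\log(en)\le\rho_{\rm st}^2\le Cn$.

### 4.2. Stability can have a polynomial cost

Write $f=(f_1,x)$ and let $\mathcal C=\{|x|\le f_1\}$. This cone is smooth and self-dual, so $\rho_{\rm st}=\sqrt{n/2}+O(1)$.

Now let $\hat N=(\sum_{i\ge2}Y_i^2-n+1)_+^{1/2}$. By Chebyshev's inequality, $|\hat N^2-|x|^2|=O_P(\sqrt n+|x|)$. Therefore $\hat N-|x|=O_P(n^{1/4})$, uniformly in $x$. Since $d(f,\mathcal C)\le(|x|-f_1)_+$, the test that rejects when $\hat N-Y_1>Cn^{1/4}$ has level $\alpha$ and separation $O(n^{1/4})$.

### 4.3. Very thin cones

**Proposition 1.** *For every $n\ge2$ there is an invertible linear image $\mathcal C$ of the orthant with $\delta\ge n-1$ and $\rho_{\rm st}^2(\mathcal C,\mathbb R^n)\le C\sqrt n$.*

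The cone consists of the polynomials whose signs alternate at $n$ very close points. Its interior is nonempty, but every tangent cone is close to a half-space of a coordinate subspace.

## 5. PROOFS

Set $\eta=(1-\alpha-\beta)/2$. We often use the Gaussian Poincaré inequality: a 1-Lipschitz function of a standard Gaussian vector has variance at most 1. Stability enters the lower bounds only through the following lemma.

**Lemma 1.** *Let $\varepsilon,\varepsilon'$ be standard Gaussian vectors on one probability space, and let $f$ be a random element of $\mathcal F$ independent of $\varepsilon$. For every $\rho>\rho_{\rm st}(\mathcal C,\mathcal F)$,*
$$P(f+\varepsilon-\varepsilon'\notin\mathcal C)+P(d(f,\mathcal C)<\rho)\ge2\eta.$$

*Proof.* Take a stable level-$\alpha$ test with $\rho(\phi,\mathcal F)<\rho$. Then
$$1-\beta-P(d(f,\mathcal C)<\rho)\le E\phi(f+\varepsilon)\le E\phi(\varepsilon')+P(f+\varepsilon-\varepsilon'\notin\mathcal C),$$
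and $E\phi(\varepsilon')\le\alpha$. ∎

The lemma expresses that a stable test keeps its level when the null mean is chosen after seeing the noise. The same feature characterises the monotone adversaries of semirandom models; see [15].

### 5.1. Proof of Theorem 1

Let $f\in S$ and $g\in\mathcal C$. Then $\Pi_Sg=\Pi_Vg\in K$ and $|f-g|\ge|f-\Pi_Sg|$. Hence
$$d^2(f,\mathcal C)=d^2(f,K)=|f-\Pi_Vf|^2+d^2(\Pi_Vf,K).$$

**Upper bound.** We reject when one of the following two stable tests rejects.

If $q\ge1$, use the level-$\alpha/2$ chi-square test based on $|\Pi_SY-\Pi_VY|^2$. It is invariant under addition of elements of $\mathcal C$. By Chebyshev's inequality, it has power $1-\beta$ when $|f-\Pi_Vf|^2\ge C\sqrt q$.

If $K\ne V$, reject when $d(\Pi_VY,K)>\sqrt\delta+\sqrt{2/\alpha}$. This has level $\alpha/2$. If $\Pi_Vf\notin K$, a supporting hyperplane gives $d(\Pi_VY,K)\ge d(\Pi_Vf,K)+\xi$ with $\xi$ standard normal. The power is therefore at least $1-\beta$ when
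$$d(\Pi_Vf,K)\ge\sqrt\delta+\sqrt{2/\alpha}+\beta^{-1/2}. \tag{4}$$
Since $K$ lies in a half-space of $V$, we have $\delta\ge1/2$, and the upper bound follows.

**Lower bound: preliminaries.** The bound $c\sqrt q$ holds for all tests. It is the classical bound for detecting a signal in the $q$-dimensional space $S\cap V^\perp$; see [1, 12].

For the other term, assume $K\ne V$. We take $f\in V$ and $\varepsilon'=\varepsilon$ on $V^\perp$, so we may suppose that $V=\mathbb R^D$ is the whole space. If $u$ is a unit vector polar to $K$, then $d(\rho u,K)=\rho$. The Neyman–Pearson lemma thus gives
$$\rho_{\rm st}\ge\bar\Phi^{-1}(\alpha)+\bar\Phi^{-1}(\beta)>0. \tag{5}$$

Let $X$ be a standard Gaussian vector conditioned on $K$, with mean $b$ and covariance $\Sigma$. The point $b$ is interior to $K$. We use three known results.

- **(BL)** [6] A probability density proportional to $1_K(x)\exp(\langle h,x\rangle-\langle x,\Lambda x\rangle/2)$, with $\Lambda\succ0$, has covariance at most $\Lambda^{-1}$. In particular, $0\prec\Sigma\preceq I$.
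- **(Ca)** [7] The vector $X$ has the law of $T(\varepsilon)$, where $T$ is the 1-Lipschitz gradient of a convex function.
- **(BK)** [3, Theorem 1.2] Let $W$ be a centred log-concave vector of $\mathbb R^D$ with identity covariance. Let $N:\mathbb R^D\to[0,\infty[$ be convex and positively homogeneous. Then $EN(\varepsilon)\le\kappa\,EN(W)$, where $\kappa=C_0\sqrt{\log(eD)}$ and $C_0\ge1$ is universal. The version with $\log(eD)$ in place of its square root follows from [4, Theorem 1.5].

Because $K$ is a cone, $|X|$ has the law of $|\varepsilon|$, so $E|X|^2=D$. Consequently
$$\tau:=|b|^2=\operatorname{tr}(I-\Sigma).$$
For a space $U$ spanned by eigenvectors of $\Sigma$, let $k_U=\operatorname{tr}\,\Pi_U(I-\Sigma)$. The next two lemmas are proved at the end of this subsection.

**Lemma 2.** *We have $\delta\le2\tau$.*

**Lemma 3.** *Let $\theta>0$, let $U$ be spanned by eigenvectors of $\Sigma$ with eigenvalues at most $\theta^2$, and let $G$ be standard Gaussian in $U$. For all $v\in\mathbb R^D$ and $a\ge0$,*
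$$\left(E\,d^2(v+aG,K)\right)^{1/2}\ge\frac{ak_U/2-\theta\langle v,b\rangle}{\sqrt{k_U+\theta^2\tau}}.$$

By (5) and Lemma 2, we may assume $\tau\ge32$.

**Step 1: small eigenvalues carry less than half of $\tau$.** Let $\theta=r/9$, and let $U$ correspond to all the eigenvalues at most $\theta^2$. Write $p=\dim U$ and $k=k_U$, so that $p\le2k$.

The cone $K$ contains a ball of radius $\sqrt p$ centred at a point $v$ of norm $\sqrt p/r$. Hence
$$E\,d^2(v+G,K)\le E(|G|-\sqrt p)_+^2\le\operatorname{Var}|G|\le1.$$
Lemma 3 gives
$$k/2\le\sqrt{2k\tau}/9+\sqrt{k+\tau/81}.$$
If $k\ge\tau/2$, this implies $5k/18\le\sqrt{83k/81}$, so $k<14$. This contradicts $\tau\ge32$. Therefore $k<\tau/2$.

**Step 2: choice of a spectral band.** For $j\ge0$, let $U_j$ correspond to the eigenvalues in $]4^{-j-1},4^{-j}]$. Let $\mathcal J$ be a smallest set of indices with $\sum_{j\in\mathcal J}k_{U_j}\ge\tau/2$, and let $\ell=|\mathcal J|$. By Step 1, $\ell\le1+\log_2(9/r)$. Also, $\ell$ is at most the number of distinct eigenvalues of $\Sigma$.

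Since $\sum_{j\in\mathcal J}\big(\frac1{4\ell}+\frac3{16}4^{-j}\big)\le\frac12$, some $j\in\mathcal J$ satisfies $k_{U_j}/\tau\ge\frac1{4\ell}+\frac3{16}4^{-j}$. From now on let $U=U_j$, $\theta=2^{-j}$ and $k=k_U$. Then
$$k\ge\frac\tau{4\ell},\qquad k+\theta^2\tau\le9k. \tag{6}$$

**Step 3: a Gaussian vector that lies in the cone.** Let $N(x)=\inf\{t>0:\ b+x/t\in K\}$. We have $N(X-b)\le1$, so (BK) gives $EN(\Sigma^{1/2}\varepsilon)\le\kappa$. Since $\theta^2\Pi_U/4\preceq\Sigma$, Jensen's inequality gives $EN(\theta\Pi_U\varepsilon/2)\le\kappa$. With $M=2\kappa/\eta$, Markov's inequality yields
$$P\left(b+\frac\theta M\,\Pi_U\varepsilon\notin K\right)\le\eta. \tag{7}$$

**Step 4: the coupling.** A Gaussian signal of amplitude $a$ changes the standard deviation of the data by only about $a^2/2$. We absorb this change into the cone by means of (7). Set
$$a=\frac k{2M\tau}\le1,\qquad\gamma=\sqrt{1+a^2}-1\le\frac{a^2}2.$$
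Let $G$ be standard Gaussian in $U$ and independent of $\varepsilon$. Define
$$f=\frac{\gamma M}\theta\,b+aG,\qquad \varepsilon'=\Pi_{U^\perp}\varepsilon+\frac{\Pi_U\varepsilon+aG}{1+\gamma}.$$
Then $\varepsilon'$ is standard Gaussian, and
$$f+\varepsilon-\varepsilon'=\frac{\gamma M}\theta\left(b+\frac\theta M\,\Pi_U\varepsilon'\right).$$
Let $\rho>\rho_{\rm st}$. By (7) and Lemma 1, $P(d(f,K)<\rho)\ge\eta$. The variance of $d(f,K)$ is at most 1, so
$$\left(E\,d^2(f,K)\right)^{1/2}\le\rho+\eta^{-1/2}+1.$$
On the other hand, $\gamma M\tau\le ak/4$. Lemma 3 and (6) give
$$\left(E\,d^2(f,K)\right)^{1/2}\ge\frac{a\sqrt k}{12}=\frac{k^{3/2}}{24M\tau}\ge\frac{\sqrt\tau}{24M(4\ell)^{3/2}}.$$
By (5), the additive constant $\eta^{-1/2}+1$ is at most $C\rho$. Using Lemma 2, we obtain $\rho^2\ge c\,\delta/(\kappa^2\ell^3)$. This proves the theorem. ∎

**Proof of Lemma 2.** As the 1-Lipschitz gradient of a convex function, the map $T$ of (Ca) satisfies
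$$|T(x)-T(y)|^2\le\langle T(x)-T(y),x-y\rangle.$$
Integrating over two independent standard Gaussian vectors gives $\operatorname{tr}\Sigma\le E\langle T(\varepsilon),\varepsilon\rangle$. Since $T(\varepsilon)\in K$,
$$\delta\le E|\varepsilon-T(\varepsilon)|^2=2D-2E\langle T(\varepsilon),\varepsilon\rangle\le2\tau.\qquad∎$$

**Proof of Lemma 3.** Take $X$ independent of $G$, and set
$$Z=\Pi_UX+\theta G,\qquad Q=E[X-G/\theta\mid Z],\qquad\Lambda=I+\theta^{-2}\Pi_U.$$
Note that $EQ=b$. Given $Z=z$, the density of $X$ is proportional to $1_Ke^{-H}$, where $H(x)=\langle x,\Lambda x\rangle/2-\langle x,z\rangle/\theta^2$. Let $\hat x(z)$ be its mean. Since $X-G/\theta=\Lambda X-Z/\theta^2$,
$$Q(z)=\Lambda\hat x(z)-z/\theta^2=E[\nabla H(X)\mid Z=z].$$

*The vector $Q$ lies in the dual cone.* For $g\in K$ and $t\ge0$ we have $K+tg\subset K$. So $\int_Ke^{-H(x+tg)}dx\le\int_Ke^{-H(x)}dx$. Differentiating at $t=0$ gives $\langle Q,g\rangle\ge0$. It follows that
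$$-\langle Q,y\rangle\le|Q|\,d(y,K)\qquad\text{for all }y. \tag{8}$$

*Second moment of $Q$.* Let $\Delta$ denote the increment between two values of $z$. By (BL), $\Delta\hat x=A\,\Delta z/\theta^2$, where $A$ is an average of conditional covariances and $0\preceq A\preceq\Lambda^{-1}$. Then $A\Lambda A\preceq A$, which gives $\langle\Delta\hat x,\Delta Q\rangle\le0$. Furthermore,
$$\Delta\hat x=\Lambda^{-1}\Delta Q+\frac{\Delta z}{1+\theta^2},\qquad\Lambda^{-1}\succeq\frac{\theta^2}{1+\theta^2}\,I.$$
Therefore $\theta^2|\Delta Q|^2\le-\langle\Delta Q,\Delta z\rangle$. Integrating over two independent copies of $Z$, we get
$$\theta^2E|Q-b|^2\le-E\langle X-G/\theta,\;Z-EZ\rangle=\dim U-\operatorname{tr}\,\Pi_U\Sigma=k_U.$$
Thus
$$E|Q|^2\le\tau+k_U/\theta^2. \tag{9}$$

*Correlation with $G$.* Let $\hat G=E[G\mid Z]$, so that $\Pi_UQ=Z-(\theta+1/\theta)\hat G$. Work in an orthonormal eigenbasis of $U$, with eigenvalues $\sigma_i^2\le\min(1,\theta^2)$. Comparison with the best linear predictor of $G_i$ from $Z_i$ gives $E\hat G_i^2\ge\theta^2/(\theta^2+\sigma_i^2)$. Hence
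$$-E\langle Q,G\rangle=\sum_i\Big[(\theta+1/\theta)E\hat G_i^2-\theta\Big]\ge\sum_i\frac{\theta(1-\sigma_i^2)}{\theta^2+\sigma_i^2}\ge\frac{k_U}{2\theta}. \tag{10}$$

Apply (8) with $y=v+aG$ and take expectations. The Cauchy–Schwarz inequality, (9) and (10) give the lemma. ∎

### 5.2. Proof of Theorem 2

**Part (a).** The upper bound is (4). For the lower bound we send the mean to infinity along a boundary ray. This device is familiar from the study of bias (cf. [10]). Here the ray is chosen as a function of $\varepsilon'$.

Let $\mathcal N$ be the set of outer unit normals at nonzero boundary points, and let $W(z)=\sup_{u\in\mathcal N}\langle u,z\rangle_+$. We have $W(z)=d(z,\mathcal C)$ whenever $\Pi_{\mathcal C}z\ne0$. For $z=\varepsilon$, this event has probability at least $1/2$.

Both functions are 1-Lipschitz, so each is within 3 of its mean with probability at least $8/9$. Their means therefore differ by at most 6, and $EW(\varepsilon)\ge\sqrt\delta-7$. Choose a finite set $\mathcal N_0\subset\mathcal N$ whose corresponding supremum $W_0$ has mean at least $\sqrt\delta-8$.

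Put $t=\sqrt{2/\eta}$ and $\rho=\sqrt\delta-8-2t$. We may assume $\rho>0$. Take $\varepsilon$ and $\varepsilon'$ independent. Let $u$ maximise $\langle u,\varepsilon'\rangle$ over $\mathcal N_0$, and let $g_u\ne0$ be a boundary point with normal $u$. Set $f=Rg_u+\rho u$, with $R>0$. Then $d(f,\mathcal C)=\rho$ and
$$f+\varepsilon-\varepsilon'=Rg_u+h,\qquad h=\rho u+\varepsilon-\varepsilon'.$$
By Chebyshev's inequality, $\langle u,\varepsilon\rangle<t$ and $W_0(\varepsilon')\ge\rho+t$ with probability at least $1-\eta$. On this event $\langle u,h\rangle<0$.

By smoothness, the closure of the convex set $\mathcal C-\mathbb R_+g_u$ is the half-space $\{\langle u,\cdot\rangle\le0\}$. So this set contains the open half-space. Hence $\langle u,h\rangle<0$ implies $Rg_u+h\in\mathcal C$ for all large $R$. For a large fixed $R$, we get $P(f+\varepsilon-\varepsilon'\notin\mathcal C)<2\eta$. Lemma 1 gives $\rho_{\rm st}\ge\rho$.

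**Part (b), upper bound.** We count exceedances, as in Tukey's higher criticism [9]. Let $k=\log n$, and define $t$ by $n\bar\Phi(t)=k$, so that $t^2\sim2\log n$. Let $B=\#\{i:Y_i\le-t\}$. Reject if $B>k+k^{2/3}$ or if $\min_iY_i\le-\sqrt{2\log n}$. This test is stable, and its size tends to 0.

Fix $\gamma>0$ and suppose that $d^2(f,\mathcal C_{\ge0})\ge(1+\gamma)\,4e^{-2}n/t^2$. If some $f_i<-3t/2$, the second criterion rejects with probability tending to 1. Otherwise we use that, uniformly for $0\le x\le3t/2$,
$$\frac{\bar\Phi(t-x)}{\bar\Phi(t)}\ge e^{tx-x^2/2}\ge(1-o(1))\,\frac{e^2t^2x^2}4.$$
For $x\le1$, the last inequality follows from $e^v\ge e^2v^2/4$, valid for $v\ge0$. For $x\ge1$, it follows from $tx-x^2/2\ge tx/4$ and $tx\to\infty$.

Summing over the negative coordinates of $f$ gives $EB\ge(1+\gamma/2)k$ for large $n$. Since $\operatorname{Var}B\le EB$, the power tends to 1, uniformly in $f$.

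**Part (b), lower bound.** Now let $t=\sqrt{2\log n}$ and $x=2/t$, and fix $p\in\,]0,e^{-2}[$. Choose $M>0$ such that
$$w:=\Phi(-M/2)/\Phi(M/2)<1-pe^2.$$
Let the $f_i$ be independent, equal to $-x$ with probability $p$ and to $M$ otherwise. The distribution function of $Y_i$ is $H(y)=p\Phi(y+x)+(1-p)\Phi(y-M)$.

We claim that $H\le\Phi$ on $[-t,\infty[$ for large $n$. By log-concavity, $\Phi(y+x)/\Phi(y)$ decreases in $y$ and $\Phi(y-M)/\Phi(y)$ increases. The first ratio tends to $e^2$ at $y=-t$. So on $[-t,M/2]$,
$$H/\Phi\le pe^2+o(1)+w\le1.$$
For $y\ge M/2$, we have $1-H(y)\ge(1-p)\bar\Phi(y-M)\ge(1-p)\bar\Phi(y)/w\ge\bar\Phi(y)$. This proves the claim.

Set $\varepsilon_i'=\Phi^{-1}(H(Y_i))$. Then $\varepsilon'$ is standard Gaussian, and $Y-\varepsilon'\in\mathcal C_{\ge0}$ unless $\min_iY_i<-t$. That event has probability at most $n\Phi(-t)\to0$. Finally, $d^2(f,\mathcal C_{\ge0})\sim npx^2=2pn/\log n$ in probability. Apply Lemma 1 and let $p\uparrow e^{-2}$. ∎

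### 5.3. Proof of Theorem 3

**Level.** Let $\mu_{j,k}=E_fZ_{j,k}$. For fixed $j$ and $\lambda$, the variables
$$W_k=\exp\big(-\lambda(Z_{j,k}-\mu_{j,k})-\lambda^2/2\big)$$
have mean 1 and variance at most $e^{\lambda^2}$. Their covariances are nonpositive, because those of the $Z_{j,k}$ are. At $f=0$, Chebyshev's inequality bounds the probability of (2) by $\alpha/(4j^2)$. The sum over $j$ and $\lambda$ is less than $\alpha$.

**Upper bounds.** Put $R_j^2=\sum_k(\mu_{j,k})_-^2$ and $T_j=\sum_k\mu_{j,k}$. Let $\Pi_j$ denote averaging over the blocks of level $j$. We use two lemmas, proved below.

**Lemma 4.** *If $E_f\phi^*<1-\beta$, then for all $j$,*
$$R_j^2\le C\min\left\{\frac{2^j}j,\quad\frac{|T_j|}{\sqrt j}+j\,2^{3j/4},\quad|T_j|+j^22^{j/2}\right\}.$$

**Lemma 5.** *For $\mathcal C=\mathcal C_\nearrow$ and all $f$ and $j$, we have $d(\Pi_jf,\mathcal C)\le10\sum_{l\le j}R_l$.*

Let $f\in\mathcal H_s(L)$ satisfy $E_f\phi^*<1-\beta$. We bound $d(f,\mathcal C)$, using $|f-\Pi_jf|\le\sqrt n\,L2^{-js}$.

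For positivity, $d(\Pi_jf,\mathcal C)=R_j\le C\sqrt{2^j/j}$. The choice $2^j\asymp(L^2n\log n)^{1/(1+2s)}$ gives the stated rate.

For monotonicity, the sum $T_l$ telescopes, so $|T_l|\le L\sqrt{n2^{-l}}$. Since $s>1/2$, we can choose $\gamma$ with $\max(2/5,1/(3s))<\gamma<2/3$. Take
$$2^{j_0}\asymp(L^2n\log n)^{1/3},\qquad2^{j_1}\asymp n^{2/5},\qquad2^{j_2}\asymp n^\gamma.$$
Apply Lemma 5 with $j=j_2$. Use the three bounds of Lemma 4 on the ranges $l\le j_0$, $j_0<l\le j_1$ and $j_1<l\le j_2$, respectively. This gives
$$d(f,\mathcal C)\le C\left[\Big(\frac{2^{j_0}}{j_0}\Big)^{1/2}+\Big(\frac{L^2n}{j_02^{j_0}}\Big)^{1/4}+n^{3/20}\big(\sqrt{\log n}+\sqrt L\big)+n^{\gamma/4}\log n+Ln^{1/2-s\gamma}\right].$$
The first two terms are of order $L^{1/3}n^{1/6}(\log n)^{-1/3}$, and the others are polynomially smaller.

For arbitrary $f\in\mathbb R^n$, take $j=J$ in Lemma 5 and use only the first bound of Lemma 4. This gives $d(f,\mathcal C_\nearrow)\le C\sqrt{n/\log n}$.

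**Lower bounds.** Let $m\le n/4$ be a power of 2 tending to infinity. Put $h=n/m$, $t=\sqrt{\log m}$ and $x=1/(20t)$. For $k\le m$, let $\psi_k$ equal $\min(a,h-a)$ at the $a$th point of the $k$th block of length $h$, and 0 elsewhere. Write $\nu=|\psi_k|\asymp h^{3/2}$.

Let $g=\sum_k\psi_k$ for positivity, and $g=(1,2,\dots,n)$ for monotonicity. With independent uniform signs $\zeta_k$, set
$$f=\frac x\nu\Big(\frac g2+\sum_k\zeta_k\psi_k\Big).$$

Let $\xi_k=\langle\varepsilon,\psi_k\rangle/\nu$ and $Z_k=x\zeta_k+\xi_k$. The distribution function of $Z_k$ is $H(y)=[\Phi(y+x)+\Phi(y-x)]/2$. For $|y|\le2t$ and $|v|\le x$, the ratio $\Phi'(y+v)/\Phi'(y)$ lies in $[0.9,1.11]$. Taylor's formula then gives
$$|H(y)-\Phi(y)|\le\tfrac12x^2\cdot3t\cdot1.11\,\Phi'(y)\le0.1\,x\,\Phi'(y).$$
Also $|\Phi(y\pm x/2)-\Phi(y)|\ge0.45\,x\,\Phi'(y)$. Hence $\xi_k'=\Phi^{-1}(H(Z_k))$ satisfies $|Z_k-\xi_k'|\le x/2$ whenever $|Z_k|\le2t$. With probability tending to 1, this holds for all $k$.

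The vector $\varepsilon'=\varepsilon+\sum_k(\xi_k'-\xi_k)\psi_k/\nu$ is standard Gaussian. On the event just described,
$$f+\varepsilon-\varepsilon'=\frac1\nu\Big(\frac x2\,g+\sum_k(Z_k-\xi_k')\psi_k\Big)\in\mathcal C.$$

For positivity, $d^2(f,\mathcal C)=(x^2/4)\,\#\{k:\zeta_k=-1\}$. For monotonicity, $f$ has slope $-x/(2\nu)$ along $h/2\ge2$ consecutive points of each block, so $d^2(f,\mathcal C)\ge cmx^2$. In both cases Lemma 1 gives
$$\rho_{\rm st}^2(\mathcal C,\mathcal F)\ge c\,m/\log m, \tag{11}$$
provided that $\mathcal F$ contains all the values of $f$.

The linear interpolation of $f$ has Lipschitz constant at most $\Gamma=2nx/\nu\asymp m^{3/2}/\sqrt{n\log m}$. For positivity its oscillation is at most $\Gamma/m$, so its $s$-Hölder constant is at most $\Gamma m^{s-1}$. We may therefore take $m$ to be a small multiple of $(L^2n\log n)^{1/(1+2s)}$ for positivity, and of $(L^2n\log n)^{1/3}$ for monotonicity. For $\mathcal F=\mathbb R^n$ we take $m=n/4$. Substituting in (11) proves the lower bounds. ∎

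**Proof of Lemma 4.** Fix $j$ and $\lambda$, and write $\mu_k=\mu_{j,k}$. Inequality (2) fails with probability greater than $\beta$, and its right-hand side is at most $e^{Cj}$. Considering a single summand, we obtain $-\lambda\mu_k\le Cj$ for every $k$. Thus
$$w_k:=(1-\lambda\mu_k)_++\tfrac12\lambda^2(\mu_k)_-^2\le\min\{e^{-\lambda\mu_k},\,Cj^2\}.$$
The left-hand side of (2) is at least $\sum_kw_kW_k$. This sum has mean $\sum_kw_k$ and variance at most $Cj^42^je^{\lambda^2}$. Chebyshev's inequality gives $\sum_kw_k\le N_j+Cj^2\sqrt{2^je^{\lambda^2}}$.

Since $\sum_k(1-\lambda\mu_k)_+\ge\max(0,N_j-\lambda T_j)$, we deduce
$$\tfrac12\lambda^2R_j^2\le\min(2^j,\lambda|T_j|)+Cj^2\sqrt{2^je^{\lambda^2}}.$$
Take $\lambda^2=j/3$, for which $e^{\lambda^2}\le2^{j/2}$, and then $\lambda=1$. ∎

**Proof of Lemma 5.** We may assume $f=\Pi_jf$. For a block $B$ with right neighbour $B^+$, let $\Delta(B)=(\bar f_B-\bar f_{B^+})_+$. Set $\Delta(B)=0$ for the last block of each level.

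Let $u_l(i)$ be the sum of $\Delta(B)$ over the level-$l$ blocks within three positions of the block containing $i$. Then $|u_l|\le7\sqrt2\,R_l$. Put $u=\sum_{l\le j}u_l$. We claim that
$$f_i-f_{i'}\le u(i)+u(i')\qquad\text{for }i<i'. \tag{12}$$

Let $I$ be the union of the level-$j$ blocks from that of $i$ to that of $i'$. Let $l_0\ge0$ be the smallest level at which $I$ contains a block. For $l_0\le l\le j$, let $A_l$ and $A_l'$ be the first and last level-$l$ blocks contained in $I$.

The block $A_l$ either contains $i$ or is the right neighbour of the block that does. For $l>l_0$, the block $A_{l-1}$ is $A_l\cup A_l^+$ or $A_l^+\cup A_l^{++}$. Hence
$$\bar f_{A_l}-\bar f_{A_{l-1}}\le\Delta(A_l)+\Delta(A_l^+)\le u_l(i).$$
Symmetrically, $\bar f_{A'_{l-1}}-\bar f_{A'_l}\le u_l(i')$.

By minimality of $l_0$, the blocks $A_{l_0}$ and $A'_{l_0}$ are equal or adjacent. In the second case $l_0\ge1$ and $\bar f_{A_{l_0}}-\bar f_{A'_{l_0}}\le u_{l_0}(i)$. Summing these inequalities proves (12).

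The sequence $g_i=\max_{k\le i}(f_k-u(k))$ is nondecreasing, and (12) gives $|f_i-g_i|\le u(i)$. So $d(f,\mathcal C_\nearrow)\le|u|\le10\sum_{l\le j}R_l$. ∎

### 5.4. Proof of Proposition 1

Write $p_x(t)=\sum_{j=1}^nx_jt^{j-1}$. For a nonempty set $I\subset\{1,\dots,n\}$, let $q_I$ be the number of changes of parity in the increasing enumeration of $I$. For $\omega>0$, put
$$\mathcal C_I=\{x:\ (-1)^ip_x(\omega i)\ge0\text{ for all }i\in I\},$$
$$K_I=\{x:\ x_1=\dots=x_{q_I}=0,\ \ (-1)^{\max I}x_{q_I+1}\ge0\}.$$

We first show that $\mathcal C_I\to K_I$ as $\omega\to0$. Choose $q_I+1$ points of $I$ with alternating parity, ending at $\max I$. For $x\in\mathcal C_I$, consider the divided difference of $p_x$ on $l+1$ consecutive nodes $\omega i$ from this choice. If the last node is $\omega i$, this difference multiplied by $(-1)^i$ is nonnegative. It tends to $x_{l+1}$, uniformly for bounded $x$. Both signs occur when $l<q_I$. So every limit point of the $\mathcal C_I$ belongs to $K_I$.

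Conversely, let $x\in K_I$ with $x_{q_I+1}\ne0$, and write $p_x(t)=t^{q_I}\tilde p(t)$. Replace $t^{q_I}$ by $\prod_l(t-\omega c_l)$, with one point $c_l$ in each gap of $I$ at which the parity changes. For small $\omega$, the resulting polynomial belongs to $\mathcal C_I$, and it tends to $p_x$. Such $x$ are dense in $K_I$.

The distance functions therefore converge uniformly on the unit ball. By homogeneity, we can fix $\omega$ such that
$$|d^2(x,\mathcal C_I)-d^2(x,K_I)|\le|x|^2/(4n)\qquad\text{for all }x\text{ and }I. \tag{13}$$
Let $\mathcal C=\mathcal C_{\{1,\dots,n\}}$. Since the Vandermonde matrix is invertible, $\mathcal C$ is an invertible linear image of the orthant. By (13), $\delta\ge n-1$.

Reject when $d^2(Y,\mathcal C_I)>q_I+C_1\sqrt n$ for some $I$. This test is stable because $\mathcal C\subset\mathcal C_I$. By (13),
$$\max_I\big(d^2(\varepsilon,\mathcal C_I)-q_I\big)\le1+\max_{k\le n}\sum_{j\le k}(\varepsilon_j^2-1)+\frac{|\varepsilon|^2}{4n}.$$
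Kolmogorov's maximal inequality shows that the level is at most $\alpha$ for a suitable $C_1=C_1(\alpha)$.

Finally, let $f\notin\mathcal C$, $g=\Pi_{\mathcal C}f$ and $v=f-g$. Let $I$ be the set of constraints active at $g$. Then $\pm g\in\mathcal C_I$ and $d(v,\mathcal C_I)=|v|=d(f,\mathcal C)$. Apply (13) to $v+\varepsilon$ and to $v$. In $d^2(v+\varepsilon,K_I)$, expand the first $q_I$ squares and bound the last term from below by its tangent at $v$. This gives
$$d^2(Y,\mathcal C_I)=d^2(v+\varepsilon,\mathcal C_I)\ge\sum_{j\le q_I}\varepsilon_j^2+\frac{|v|^2}4-2|v||\xi|-\frac{|\varepsilon|^2}{2n},$$
where $\xi$ is standard normal. By Chebyshev's inequality, the power is at least $1-\beta$ once $|v|^2\ge C\sqrt n$. ∎
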